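# The Factor Loadings Reveal Every Neuron: Exact Gaussian Distillation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian distillation fits a deep latent factor (DLF) model to the predictions of a teacher ensemble at finitely many design points. Its known guarantee concerns the global maximizer of a nonconvex likelihood, and it deteriorates with the distance to the nearest design point. We remove both obstacles for teachers that are linearized tanh networks with Gaussian weights, as in the Laplace approximation. For a generic network with $p$ parameters and any depth, the span of the factor loadings at $p^2$ random inputs determines every hidden neuron, and a polynomial-time algorithm finds them. The input density is arbitrary and unknown. From $n$ teachers, the algorithm returns a DLF whose law on functions is within total variation $O(p/\sqrt n)$ of the teacher's law, which is optimal. Polynomially many bits of precision suffice for smoothed networks, and constant noise is tolerated for random networks of fixed depth. In contrast, if the teachers are redrawn at every input, even their mean is cryptographically hard to learn.

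## 1 Introduction

Ensembles are a standard way to quantify the uncertainty of a neural network [2], and distillation aims to transfer this uncertainty to one student. One-to-one methods imitate each member [3], and Dirichlet distillation imitates the distribution of the members at each input separately [4]. Park, Lee, Shin, Ohn and Kim [1] proposed to imitate the law of the whole random function. Their *Gaussian distillation* fits the DLF model
$$f(\cdot)=\mu(\cdot)+\Phi(\cdot)^\top Z,\qquad Z\sim\mathcal N(0,I_q),$$
to the predictions of $n$ teachers at $m$ common design points.

Their work leaves three questions open. The first is computational: their theory concerns the exact maximum likelihood estimator, whereas their EM algorithm can stop at a local optimum. The second concerns new inputs. Their error bound contains the distance to the nearest design point, which is typically of order $m^{-1/d}$ in dimension $d$ and does not vanish out of distribution. The third concerns the loadings $\Phi$. They found that the fitted model gives unusually good features under distribution shift, and they had no explanation.

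This paper studies the three questions for Gaussian ensembles around a deep network. The loadings are identified only up to a rotation, so they appear to mix all neurons of all layers. We show that the mixing can be undone. Entrywise products of the loadings satisfy linear relations, and the infinitesimal symmetries of these relations are derivatives with respect to individual neurons.

We make the following contributions.

- We recover all hidden layers of a generic tanh network from the factor space at $p^2$ random inputs. The running time is polynomial in the depth as well as the width, and no input is chosen by the algorithm. The resulting student is minimax optimal in total variation on function space (Theorem 4.1).
- We prove that polynomially many bits suffice for smoothed networks of any depth (Theorem 4.2).
- We prove that the algorithm works in the noisy model of [1] for randomly perturbed networks of fixed depth, under an unknown smoothed input distribution (Theorem 4.3).
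- We separate joint from pointwise distillation. On instances covered by Theorem 4.2, learning is cryptographically hard if the members are redrawn at each input. It is also hard under very small noise (Theorem 4.4).

## 2 Preliminaries

### 2.1 Gaussian teacher ensembles

Let $d_0=d\ge1$, $d_1,\dots,d_L\ge2$ and $d_{L+1}=1$. Consider the network
$$h^0(x)=x,\qquad z^l=W^lh^{l-1}+b^l,\qquad h^l=\tanh z^l,\qquad f_\theta=z^{L+1},$$
with parameter $\theta\in\mathbb R^p$, and put $\phi(x)=\nabla_\theta f_\theta(x)$. Logistic networks reduce to this case by an affine change of parameters. The teachers are
$$f_i(\cdot)=f_\theta(\cdot)+\phi(\cdot)^\top\xi_i,\qquad \xi_i\overset{\rm iid}\sim\mathcal N(\nu,\Sigma),\qquad i=1,\dots,n,\tag{1}$$
where $\theta$, $\nu$ and $\Sigma\succ0$ are unknown. Their common law $\mathcal P_*$ is a DLF with $q=p$. This is the predictive distribution of the linearized Laplace approximation [5]. For $\Sigma=I$, its covariance is the empirical neural tangent kernel [6].

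We observe a design $\mathcal D=(x_1,\dots,x_m)$ and the vectors $y_i=(f_i(x_j))_{j\le m}+\mathcal N(0,\sigma^2I_m)$, where $\sigma\ge0$ is known. Their sample mean and covariance are $\bar y$ and $S$.

We call $\theta$ *generic* if

- **(G1)** for each $l\le L$, the rows of $W^l$ are linearly independent over $\mathbb Q$;
- **(G2)** every hidden neuron has a nonzero outgoing weight.

Almost every $\theta$ is generic, whatever the widths, and full row rank implies (G1). The *hidden weights* are $(W^l,b^l)_{l\le L}$. Recovery is always up to permutations and sign changes of the neurons within each layer.

### 2.2 Review of network recovery

**Identifiability.** A generic tanh network is determined by its input–output map [7, 8]. Grohs and Trödler [9] prove stability from $2p+1$ generic evaluations. Identification of a ReLU network from its function and tangent kernel is considered in [10, Appendix C.5]. These results do not give polynomial-time recovery of deep networks.

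**Chosen inputs.** Algorithms for deep networks usually rely on queries. Examples are cryptanalytic extraction of ReLU networks [11] and recovery of input-convex polynomial networks [12]. For smooth activations, Fiedler et al. [13] recover entangled weights from finite differences and complete the network heuristically. If all hidden activations are observed, the weights follow by linear regression [14]. Step 4 below uses this observation.

**Random inputs.** Polynomial-time algorithms exist for nondegenerate networks with one hidden layer [15]. Daniely, Srebro and Vardi [16] learn random networks of constant depth to any constant accuracy in polynomial time. For certain sigmoidal activations they reach inverse polynomial accuracy in quasi-polynomial time. They also show that smoothed ReLU networks of depth three are hard to learn [17]. Our learner sees an ensemble, so it has more information than these learners. To our knowledge, no earlier algorithm uses such information to recover generic networks of unbounded depth from random inputs.

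**Tools.** Finding hidden coordinates through a Lie algebra of symmetries is an idea from computational algebraic geometry [18] and algebraic complexity [19]. Diagonalizing a random element is standard in tensor decomposition [20]. The algebraic independence in Lemma A.3 follows directly from Ax's theorem [21]. The main new ingredient is Lemma A.2, which determines the symmetries of the backpropagation features.

## 3 The Proposed Method

### 3.1 The factor space

Assign an indeterminate $X_i^l$ to each coordinate of $h^l$, $0\le l\le L$. Backpropagation defines the polynomials
$$\delta_1^{L+1}=1,\qquad \gamma_i^l=\sum_kW_{ki}^{l+1}\delta_k^{l+1},\qquad \delta_i^l=\big(1-(X_i^l)^2\big)\gamma_i^l\qquad(1\le l\le L).$$
For a polynomial $P$, let $P[x]$ be its value at $X_i^l=h_i^l(x)$, and let $P_{\mathcal D}=(P[x_j])_{j\le m}$. The coordinates of $\phi$ are the values of the $p$ polynomials
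$$\mathcal B=\{\delta_k^{l+1},\ \delta_k^{l+1}X_i^l:\ 0\le l\le L\}.$$

Put $T=\operatorname{span}\mathcal B$, $U_l=\operatorname{span}_i\{\delta_i^l\}$ and $H_l=\operatorname{span}_i\{1,X_i^l\}$. Let $T_l$ be spanned by the elements of $\mathcal B$ that involve only layers $\ge l$. Thus
$$T=T_0\supset T_1\supset\dots\supset T_{L+1}=\mathbb R.$$
The *factor space* $V=\{P_{\mathcal D}:P\in T\}$ is the column space of the loading matrix on the design. It does not depend on $\nu$ or $\Sigma$.

Products of elements of $T$ satisfy two kinds of identities:
$$(\delta_k^{l+1}X_i^l)\cdot\delta_{k'}^{l+1}=(\delta_{k'}^{l+1}X_i^l)\cdot\delta_k^{l+1},\tag{2}$$
$$\delta_i^l\cdot\gamma_i^l+(\gamma_i^lX_i^l)\cdot(\gamma_i^lX_i^l)=\gamma_i^l\cdot\gamma_i^l.\tag{3}$$
Such identities can be found without knowing the basis $\mathcal B$. For a subspace $V'\subset\mathbb R^m$ with orthogonal projector $\Pi$, define two spaces of $m\times m$ matrices:
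$$\operatorname{Rel}(V')=\{Q:\ Q=\Pi Q\Pi,\ \operatorname{diag}Q=0\},$$
$$\operatorname{Der}(V')=\{D:\ D=\Pi D\Pi,\ D\mathbf 1=0,\ \operatorname{diag}(DQ+QD^\top)=0\ \text{ for all }Q\in\operatorname{Rel}(V')\}.$$
Both are solution spaces of linear systems.

Products and quotients of vectors are always taken entrywise. A matrix $Q=\sum_ag_ag_a'^\top$ has zero diagonal exactly when $\sum_ag_ag_a'=0$. Hence $\operatorname{Der}(V')$ consists of the maps that kill constants and respect the product rule on every such relation.

Write $\partial_i$ for $\partial/\partial X_i^l$ when the layer is clear. Lemma A.2 shows that the maps of $T_l$ with this property form the space
$$\mathfrak d_0=\operatorname{span}_{i,k}\{\partial_i,\ X_k^0\partial_i\}\quad(l=0),\qquad \mathfrak d_l=\operatorname{span}_i\{\partial_i,\ X_i^l\partial_i\}\quad(l\ge1).\tag{4}$$
These maps act only on the lowest remaining layer. Their common kernel is $T_{l+1}$, so the layers can be removed one at a time.

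### 3.2 Estimation of the mean and factor loading

**Algorithm 1.**

1. *Factor space.* Let $V_0$ be spanned by the top $p$ eigenvectors of $S$.

2. *Layers.* For $l=0,\dots,L$, compute $\mathfrak g_l=\operatorname{Der}(V_l)$. Let $V_{l+1}$ be the common kernel of its elements in $V_l$, and let $Y_l$ be the sum of their ranges.

3. *Neurons.* For $l=1,\dots,L$, project a standard Gaussian matrix onto $\mathfrak g_l$ to get $D$. Let $E_1,\dots,E_{d_l}$ be the eigenvectors, with nonzero eigenvalues, of $E\mapsto DE-ED$ on $\mathfrak g_l$. Let $g_i$ be a unit vector in $Y_{l-1}\cap V_l$ with $E_kg_i=0$ for all $k\ne i$. Rescale $E_i$ so that
$$(E_ig_i)^2-2g_i(E_i^2g_i)=(E_i^2g_i)^2.\tag{5}$$
Put $c_i^l=E_i^2g_i$ and $t_i^l=(E_ig_i)/c_i^l$, clipped to $[-1,1]$. Entries with zero denominator are set to $0$.

4. *Weights.* For $l=1,\dots,L$ and each $i$, put $r=c_i^l(1-(t_i^l)^2)^2$. Obtain the weights $(w,b)$ of neuron $i$ by solving
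$$r_j\big(w^\top h^{l-1}(x_j)+b\big)=r_j\operatorname{artanh}t_{ij}^l\qquad(j\le m),$$
where $h^{l-1}$ is computed from the layers already recovered. The right side is $0$ if $t_{ij}^l=\pm1$.

5. *Features.* Start from $\tilde\delta_1^{L+1}=1$. For $l=L,\dots,1$, let $\tilde\gamma_i^l$ be the combination of the functions $\tilde\delta_k^{l+1}$ that equals $c_i^l$ on the design, and put $\tilde\delta_i^l=(1-(h_i^l)^2)\tilde\gamma_i^l$. Collect all $\tilde\delta_k^{l+1}$ and $\tilde\delta_k^{l+1}h_i^l$ into $\hat\psi:\mathbb R^d\to\mathbb R^p$.

6. *Student.* Let $\Psi$ have rows $\hat\psi(x_j)^\top$, with pseudoinverse $\Psi^+$. Put $\Omega=\Psi^+(S-\sigma^2I)\Psi^{+\top}$. Return the DLF $\hat{\mathcal P}$ with
$$\hat\mu(x)=\hat\psi(x)^\top\Psi^+\bar y,\qquad \hat\Phi(x)=\Omega^{1/2}\hat\psi(x).$$

When $V_0$ has error at most $\epsilon$, singular values at most $\sqrt\epsilon$ are treated as zero, and equations are solved by least squares. With exact data, $V_0$ is the range of $S$ and the architecture need not be known. Indeed, Step 2 ends when only constants remain, and $d_l=\frac12\dim\mathfrak g_l$ for $l\ge1$.

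### 3.3 Choice of design points

Let $\|P\|$ be the sum of the absolute values of the coefficients of $P$. Let $T\cdot T$ be the span of all products of two elements of $T$. It contains $T$. We call $(\theta,\mathcal D)$ *$R$-regular* if

- **(i)** $p$, $m$, all parameters and all design coordinates are at most $R$ in absolute value;
- **(ii)** every hidden neuron has an outgoing weight of absolute value at least $1/R$;
- **(iii)** $\|P_{\mathcal D}\|_2\ge\|P\|/R$ whenever $P$ lies in $T\cdot T$ or in one of the spaces $(1-(X_i^l)^2)\,\delta_i^lH_{l-1}$.

**Proposition 3.1.** *There is an absolute constant $C$ such that the following holds with $M=R^{CL^C}$. Suppose that $(\theta,\mathcal D)$ is $R$-regular and that the projectors onto $V_0$ and $V$ differ by at most $\epsilon\le M^{-3}$. With probability at least $1-1/R$, Steps 2–5 return the hidden weights with error at most $M\epsilon$, and*
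$$\|\hat\psi(x)-\psi(x)\|_2\le M\epsilon(1+\|x\|_2)^2\qquad\text{for all }x\in\mathbb R^d.$$
*Here $\psi$ is $\phi$ with its coordinates permuted and multiplied by factors of absolute value in $[1/M,M]$.*

The three positive results below follow by bounding $R$ for random designs.

## 4 Theoretical results

### 4.1 Noiseless predictions

The first theorem uses exact real arithmetic, with eigendecomposition, $\tanh$ and $\operatorname{artanh}$ as primitives.

**Theorem 4.1 (Exact distillation at any depth).** *Let $\theta$ be generic, $\sigma=0$ and $n\ge p+1$. Let $m\ge p^2$ design points be drawn independently from any density on $\mathbb R^d$. Algorithm 1 uses $\operatorname{poly}(m,n)$ operations, and the following hold.*

*(a) Almost surely, it recovers the hidden weights exactly, and $f_i(x)=\hat\psi(x)^\top\Psi^+y_i$ for every teacher and every $x\in\mathbb R^d$.*

*(b) As laws of random functions on $\mathbb R^d$,*
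$$\mathbb E\,\mathrm{TV}(\hat{\mathcal P},\mathcal P_*)\le Cp/\sqrt n.$$

*(c) Every estimator has worst-case risk at least $c\min\{1,p/\sqrt n\}$ over $(\nu,\Sigma)$, even if it knows $\theta$ and observes the teachers everywhere.*

*The constants $C,c>0$ are absolute.*

Steps 2–4 use the ensemble only through $V$. Hence the covariance matrix on the design, such as a tangent kernel Gram matrix, also suffices to recover the hidden weights. Steps 2 and 3 do not use the design points at all, and the vectors $t_i^l$ are the hidden activations. For a network with several logits, one can run Steps 1–5 on each logit.

We next count bits. Two DLFs are *$\varepsilon$-close* if, for all $x,x'\in\mathbb R^d$, their means differ by at most $\varepsilon(1+\|x\|_2)^2$ and their covariances by at most $\varepsilon(1+\|x\|_2)^2(1+\|x'\|_2)^2$. Throughout, $\varepsilon\in(0,1)$. In the next two theorems the architecture is known.

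**Theorem 4.2 (Polynomially many bits suffice).** *Let $s\ge p$, $m=p^2$, $n\ge p+1$ and $\sigma=0$. Suppose that*

- *$\theta$ is drawn from a density on $[-s,s]^p$ bounded by $2^s$;*
- *the design points are drawn independently, and independently of $\theta$, from a density on $[-s,s]^d$ bounded by $2^s$;*
- *$\|\nu\|_2\le2^s$ and $2^{-s}I\preceq\Sigma\preceq2^sI$.*

*There is $B=\operatorname{poly}(s,\log n,\log(1/\varepsilon))$ such that, on data rounded to $B$ bits, Algorithm 1 uses $\operatorname{poly}(B,n)$ bit operations. With probability at least $1-\varepsilon$, it returns the hidden weights within $\varepsilon$ and a DLF that is $\varepsilon$-close to the student of Theorem 4.1.*

This covers arbitrary polynomially bounded weights after an exponentially small random perturbation.

### 4.2 Noisy predictions

Fix $L$ and $K\ge2$, and let $d\to\infty$. We assume the following.

- **(N1)** The hidden widths lie in $[d/K,Kd]$, and the biases are bounded by $K$. For $l\le L+1$, we have $W^l=\bar W^l+\rho_l\Gamma^l/\sqrt d$. Here $\bar W^l$ is arbitrary with $\|\bar W^l\|_{\rm op}\le K$, $\rho_l\in[1/K,K]$, and the entries of the $\Gamma^l$ are independent standard Gaussians.
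- **(N2)** The design points are independent copies of $x=x^\circ+d^{-K}g$, independent of the $\Gamma^l$. Here $g\sim\mathcal N(0,I_d)$, and $x^\circ$ is independent of $g$ with any law on the ball of radius $d^K$.
- **(N3)** We have $\sigma,\|\nu\|_2\le d^K$ and $d^{-K}I\preceq\Sigma\preceq d^KI$.

Call the network *unsaturated* if $\max_{l\le L,\,i}|z_i^l(x)|\le(\log d)^{2/3}$ with probability at least $1/2$ over $x$. This holds with probability tending to one if $\bar W^l=0$ and $\|x^\circ\|_2\le K\sqrt d$. In that case each pre-activation is conditionally Gaussian with bounded mean and variance.

**Theorem 4.3 (Noise at fixed depth).** *Under (N1)–(N3), there are $C_1,C_2$ depending only on $(L,K)$ with the following property. Let $m=\lceil d^{C_1}\rceil$ and $n\ge d^{C_2}/\varepsilon^2$. Outside an event of probability $o(1)$, if the network is unsaturated, then Algorithm 1 returns in polynomial time the hidden weights within $\varepsilon$ and a DLF that is $\varepsilon$-close to $\mathcal P_*$.*

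### 4.3 Comparison with pointwise distillation

Algorithm 1 relies on seeing the same members at all design points. Draws from the predictive distribution at each input cannot replace this information.

**Theorem 4.4 (Hardness).** *Assume that one-way functions exist. There are $c>0$ and a family of instances of Theorem 4.2, with $p=\operatorname{poly}(d)$, $s=p^2$, $\nu=0$ and $\Sigma=I$, with the following property. Suppose that a learner receives polynomially many design points and either*

*(a) polynomially many draws from the law of $f(x_j)$ at each point, independent across points, to any polynomial number of bits; or*

*(b) polynomially many vectors $y_i$ with noise level $\sigma\ge2^{-p^c}$.*

*Then no polynomial-time learner finds, on every instance with probability at least $1/2$, an efficiently computable $\hat f$ with $\mathbb E_x(\hat f(x)-f_\theta(x))^2\le1/4$.*

Part (a) and Theorem 4.2 concern the same teachers, designs and precision. They differ only in whether members are shared across inputs. Part (b) shows that the precision in Theorem 4.2 is optimal up to the degree of the polynomial. It also shows that Theorem 4.3 needs some restriction on the network.

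## 5 Application to distribution shift problems

To adapt to shifted data, Park et al. [1] freeze $(\hat\mu,\hat\Phi)$ and fit only the latent factor. Under Theorem 4.1, $\Omega$ is almost surely nonsingular and $f_\theta$ lies in the span of $\phi$. Therefore
$$\{\hat\mu+\hat\Phi^\top z:\ z\in\mathbb R^p\}=\{f_\theta+\phi^\top\xi:\ \xi\in\mathbb R^p\}.$$
Fitting the head of the student thus searches the same functions as linearized fine-tuning of *all* layers of the teacher. Fitting the head of the teacher itself reaches only a subspace of dimension $d_L+1$. This is one way in which loadings are richer than the body of a single network. We do not claim that it explains the experiment in [1], which uses far fewer teachers and factors.

The uncertainty transfers too. Take any new input distribution, any model of the labels given $f$, and any loss in $[0,1]$. The risk of each decision rule differs under $\hat{\mathcal P}$ and $\mathcal P_*$ by at most their total variation distance. The Bayes rule of the student therefore has expected excess risk at most $2Cp/\sqrt n$ under the teacher, however far the new inputs lie from the design.

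## 6 Conclusion

We showed that the factor space of a Gaussian ensemble encodes the underlying network in a form that linear algebra can decode at any depth. Gaussian distillation of such a teacher is therefore efficient, statistically optimal and valid at all inputs. It also follows that publishing precise joint predictions can disclose the weights.

Several questions remain. Our teachers share one center $\theta$ and vary in all parameters, so independently initialized ensembles are not covered. We need more than $p$ teachers, and the student stores a $p\times p$ matrix. Identity (3) uses $\tanh'=1-\tanh^2$, and we do not know an analogue of our results for ReLU or GELU. Finally, Theorem 4.4 does not rule out learning a smoothed network from its own exact outputs.

# Appendix

## A Auxiliary Lemmas

**Notation.** Lemmas A.1 and A.2 assume conditions (i) and (ii). The letter $M$ denotes a bound of the form $R^{\operatorname{poly}(L)}$, which may grow from line to line. We write $P\approx P'$ if $\|P-P'\|\le M\epsilon$. Extracting coefficients and substituting $\pm1$ for variables do not increase $\|\cdot\|$.

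For $1\le j\le L$, the recursion for $\delta$ shows that every $g\in T$ has the form
$$g=g^++\sum_aX_a^j\,g_a+\sum_a\delta_a^j\,r_a.\tag{6}$$
Here $g^+\in T_{j+1}$, $g_a\in U_{j+1}$, and $r_a$ involves only layers below $j$. For $j=1$ we have $r_a\in H_0$. All $\delta$'s are even in every variable.

**Lemma A.1.**

*(a) Each $\gamma_i^l$ and $\delta_i^l$ has norm in $[1/M,M]$. If $P'$ is one of them and $\deg P=O(L)$, then $\|P\|\le M\|PP'\|$.*

*(b) If $P$ is a quadratic form in the $\delta$'s, including $\delta^{L+1}_1=1$, then the coefficients of this form are at most $M\|P\|$.*

*(c) The set $\mathcal B$ is a basis of $T$, and the coordinates of $g\in T$ are at most $M\|g\|$.*

*(d) Every $P\in T_l\cdot T_l$ is a combination of products of two elements of $\mathcal B\cap T_l$, with coefficients at most $M\|P\|$.*

*Proof.* (a) The upper bound follows from the recursion. For $l<L$, the coefficient of $(X_k^{l+1})^2$ in $\gamma_i^l$ is $-W_{ki}^{l+1}\gamma_k^{l+1}$. Hence (ii) gives $\|\gamma_i^l\|\ge R^{-L}$.

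For homogeneous $P=\sum p_\alpha X^\alpha$ of degree $a$, put $[P]^2=\sum(\alpha!/a!)p_\alpha^2$. Bombieri's inequality [22] states that $[PP']\ge\binom{a+a'}{a}^{-1/2}[P][P']$, where $a'=\deg P'$. After homogenizing we have at most $p$ variables, so $[P]\le\|P\|\le p^{a/2}[P]$. Thus $\|PP'\|\ge(2p)^{-(a+a')/2}\|P\|\|P'\|$.

(b) Let $j$ be the lowest layer that occurs, and write $P=\sum_{|\alpha|\le2}(\delta^j)^\alpha P_\alpha$, where the $P_\alpha$ involve only higher $\delta$'s. In the variables $u_i=1-(X_i^j)^2$, the coefficient of $u^\alpha$ is $(\gamma^j)^\alpha P_\alpha$. By (a), $\|P_\alpha\|\le M\|P\|$. Repeat this for the higher layers.

(c) Split $g$ according to its parity in each variable. Each part is $1$ or a single variable, times a linear form in the $\delta$'s. Apply (b).

(d) Split $P$ in the same way. A part that is odd in one or two variables is the product of these variables and a quadratic form in the $\delta$'s, so (b) applies. The even part is $F+\sum_vX_v^2F_v$. Here $F$ is a quadratic form in the $\delta$'s, and $F_v$ is a quadratic form in the $\delta$'s of the layer above $v$.

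If $v$ is an input, then $F_v$ is the coefficient of $X_v^2$, and (b) bounds it. Let $v$ lie in a hidden layer $j$. Set all lower variables to $1$, view the result as a polynomial in layer $j$, and take the coefficient of $X_v^2$. This gives $F_v+\gamma_v\ell$, with $\ell$ a linear form in the $\delta$'s above layer $j$. By (b), its coefficients are at most $M\|P\|$.

The terms of this form that involve only the $\delta^{j+1}_k$ sum to $F_v'=F_v+\gamma_v\gamma'$, for some $\gamma'\in U_{j+1}$. Since $X_v^2\gamma_v\gamma'=(\gamma_v-\delta_v)\gamma'$, we may replace each $F_v$ by $F_v'$ and change $F$ accordingly. The new $F$ has norm at most $M\|P\|$, and (b) bounds its coefficients. ∎

By (a), we may cancel a factor $\gamma$ or $\delta$ in an approximate identity.

**Lemma A.2 (Symmetries of the factor space).** *Let $0\le l\le L$, and let $D:T_l\to T_l$ be linear. Suppose that $\|D1\|\le\epsilon$ and that*
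$$\Big\|\sum_a\big((Dg_a)g_a'+g_a\,Dg_a'\big)\Big\|\le\epsilon\sum_a\|g_a\|\|g_a'\|\qquad\text{whenever }\sum_ag_ag_a'=0.$$
*Then $D$ is within $M\epsilon$ of an element of $\mathfrak d_l$. Conversely, every element of $\mathfrak d_l$ preserves $T_l$ and satisfies these conditions with $\epsilon=0$.*

*Proof.* For the converse, write $\delta_k'=\delta_k^{l+1}$ and drop the superscript $l$. Then
$$\partial_i(\delta_k'X_i)=\delta_k',\qquad \partial_i\delta_i=-2\gamma_iX_i,\qquad X_i\partial_i\delta_i=2(\delta_i-\gamma_i),\tag{7}$$
where the last two formulas concern $l\ge1$. The map $\partial_i$ kills the other basis elements of $T_l$. Hence $\mathfrak d_l$ preserves $T_l$, and its elements obey the product rule.

For the main claim, we go through $j=L,L-1,\dots,l$, assuming that $D\approx0$ on the basis of $T_{j+1}$. This holds for $j=L$. Unprimed symbols refer to layer $j$ and primed symbols to layer $j+1$.

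*Step 1. For each $i$ there is a polynomial $\zeta_i$ in layers $\le j$ such that $D(\delta_k'X_i)\approx\delta_k'\zeta_i$ for all $k$.*

For $j=L$, take $\zeta_i=DX_i$. For $j<L$, put $F_k=D(\delta_k'X_i)$. Identity (2) gives
$$F_k\delta_{k'}'\approx F_{k'}\delta_k'.\tag{8}$$
Choose $k'\ne k$, which is possible because $d_{j+1}\ge2$. Substitute $X_k'=\pm1$ and cancel $\delta_{k'}'$. Writing $F_k$ in the form (6) for layer $j+1$, we obtain
$$g^+\pm g_k+\sum_{a\ne k}(X_a'g_a+\delta_a'r_a)\approx0.$$
The coefficients of $X_a'^2$ and $X_a'$ give $r_a\approx0$ and $g_a\approx0$ for $a\ne k$. The two signs then give $g^+\approx g_k\approx0$. So $F_k\approx\delta_k'r^{(k)}$, with $r^{(k)}$ in layers $\le j$. Cancelling in (8) gives $r^{(k)}\approx r^{(1)}$, and we take $\zeta_i=r^{(1)}$.

If $j=0$, then $\zeta_i\in H_0$ and $D\approx\sum_i\zeta_i\partial_i\in\mathfrak d_0$, as required. Assume from now on that $j\ge1$.

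*Step 2. We have $\zeta_i\approx\alpha_i+\beta_iX_i$ for constants $\alpha_i,\beta_i$.*

By Step 1, $g:=D(\gamma_iX_i)\approx\gamma_i\zeta_i$. Apply the product rule to (3) and cancel $\gamma_i$. This gives
$$D\delta_i\approx-2X_ig.$$
Thus $X_ig$ is close to an element of $T$. By (6), no element of $T$ has a monomial whose layer-$j$ part is $X_iX_a^2$ for any $a$, or $X_iX_a$ for $a\ne i$.

Write $g$ in the form (6). The corresponding coefficients of $X_ig$ are $-\gamma_ar_a$ and $g_a$, so they are $\approx0$. Hence $\gamma_i\zeta_i\approx g^++X_ig_i$. The polynomials $\gamma_i,g^+,g_i$ involve only layers above $j$, and $\zeta_i$ involves none of these layers. Comparing coefficients proves the claim.

It follows that $D\approx\sum_i(\alpha_i+\beta_iX_i)\partial_i$ on $T_j$. If $j=l$, the proof is complete.

*Step 3. If $j>l$, then $\alpha_i\approx\beta_i\approx0$.*

Let $Y=X_1^{j-1}$, so that $\delta_iY\in T_l$. The part of $D(\delta_iY)$ that is odd in $Y$ equals $YA_i$ for some $A_i\in U_j$. Put
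$$B_i=-2\gamma_iX_i(\alpha_i+\beta_iX_i)\approx D\delta_i.$$
For $k\ne i$, apply the product rule to $(\delta_iY)\delta_k=(\delta_kY)\delta_i$ and take the part odd in $Y$:
$$(A_i-B_i)\delta_k\approx(A_k-B_k)\delta_i.$$
Substitute $X_i=\pm1$ and cancel $\delta_k$. Then set the other variables of layer $j$ to $1$, which makes $A_i$ vanish. What remains is $\gamma_i(\alpha_i\pm\beta_i)\approx0$.

Hence $D\approx0$ on $T_j$, and the induction continues. It has at most $L+1$ rounds, so the total loss is $R^{\operatorname{poly}(L)}$. ∎

**Lemma A.3.** *Under (G1), the function $x\mapsto P[x]$ is nonzero for every nonzero polynomial $P$.*

*Proof.* We use Ax's theorem [21]. If analytic functions $\omega_1,\dots,\omega_N$ on a connected open set are $\mathbb Q$-linearly independent modulo constants, then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\omega_1,\dots,\omega_N,e^{\omega_1},\dots,e^{\omega_N})\ge N+\operatorname{rank}(\partial\omega_a/\partial x_b).$$

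Suppose that the coordinates of $h^0,\dots,h^{l-1}$ are algebraically independent, which is clear for $l=1$. Choose a basis $\ell_1,\dots,\ell_d$ of linear forms that, together with the rows of $W^1$, is $\mathbb Q$-independent. Apply the theorem to these forms and the $N_l=d_1+\dots+d_l$ functions $2z_i^j$ with $j\le l$. They are independent modulo constants, by (G1) and the linear independence of $1,h^0,\dots,h^{l-1}$. Their Jacobian has rank $d$.

The transcendence degree is therefore at least $N_l+2d$. Since $e^{2z}=(1+\tanh z)/(1-\tanh z)$, the field lies in $\mathbb C(h^0,\dots,h^l,e^{\ell_1},\dots,e^{\ell_d})$. This field has $N_l+2d$ generators, so they are algebraically independent. ∎

The next lemma is a quantitative version at fixed depth. Its constants may depend on $L$, $K$ and the degree. We write $d^{o(1)}$ for $\exp(O((\log d)^{2/3}))$ and put $\eta=d^{-1/2}\log d$. For an input coordinate $w$, we set $z_w(x)=x_w$.

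**Lemma A.4.** *Suppose that the widths are $O(d)$, $\|W^l\|_{\rm op}=O(1)$ and $\|x^\circ\|_2\le d^K$. Assume that*

*(a) $|z_v(x^\circ)|\le2(\log d)^{2/3}$ for every hidden neuron $v$;*

*(b) each hidden neuron $v$ has a direction $e_v$ with $\|e_v\|_2=O(1)$ such that $e_v^\top\nabla z_v(x^\circ)\ge d^{-o(1)}$, while $|e_v^\top\nabla z_w(x^\circ)|\le\eta$ for every other neuron or input $w$ in the same or a lower layer.*

*Then, for fixed $\Delta$ and large $d$, every $P$ of degree at most $\Delta$ satisfies*
$$\|P\|_\circ:=\big(\mathbb E\,P[x^\circ+d^{-K}g]^2\big)^{1/2}\ge d^{-C}\|P\|,\qquad g\sim\mathcal N(0,I_d).$$

*Proof.* By the chain rule and induction on $l$, each derivative of $z^l$ of fixed order along unit directions has Euclidean norm $O(1)$. So (a) and (b) hold, up to factors of $2$, on the ball of radius $1/d$ around $x^\circ$. The point $x^\circ+d^{-K}g$ leaves this ball with exponentially small probability.

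Let $\|P\|=1$, let $P$ involve only layers $\le l$, and let $v$ lie in layer $l\ge1$. Write $P=\sum_{a\le\Delta}P_aX_v^a$, where the $P_a$ do not involve $X_v$. We first bound the $P_a$ in terms of $P$.

*Step 1: the other neurons move slowly.* Fix $x$ in the ball, and let $\dot z^j$ be the derivative of $z^j$ at $x$ along $e_v$. For complex $|t|\le d^{1/8}$ and $j\le l$, we claim that
$$z^j(x+te_v)=z^j(x)+t\dot z^j+\varrho^j(t),\qquad\|\varrho^j(t)\|_2=O(\eta|t|^2).\tag{9}$$
Indeed, $\varrho^1=0$. If (9) holds for some $j<l$, then every coordinate of $z^j$ moves by $o(1)$, so $\tanh$ stays analytic. Taylor's formula gives
$$\|\varrho^{j+1}\|_2\le C\big(\|\varrho^j\|_2+|t|^2\|\dot z^j\|_\infty\|\dot z^j\|_2\big)=O(\eta|t|^2).$$

Thus every variable of $P_a$ moves by $o(1)$ on this disc. By Cauchy's estimate, the $k$th Taylor coefficient of $t\mapsto P_a[x+te_v]$ is at most $d^{C_0-k/8}$, where $C_0$ does not depend on $k$.

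*Step 2: the powers of $\tanh$ can be separated.* Fix $k$ and put $N=k(\Delta+1)$. Let $|\cdot|_N$ be the largest absolute Taylor coefficient at $0$ of order at most $N$. For polynomials $G_a$ of degree less than $k$, for $z=O((\log d)^{2/3})$, and for $d^{-o(1)}\le\kappa\le O(1)$,
$$\Big|\sum_{a\le\Delta}G_a(t)\tanh(z+\kappa t)^a\Big|_N\ge d^{-o(1)}\max_a|G_a|_N.\tag{10}$$
To see this, rescale to $\kappa=1$ and multiply by $(1+e^{2z+2t})^\Delta$. Both operations cost a factor $d^{o(1)}$. The result is $\sum_a\tilde G_a(t)e^{2az}e^{2at}$, where $G\mapsto\tilde G$ is a fixed invertible linear map. The functions $t^be^{2at}$, with $b<k$ and $a\le\Delta$, are a fundamental system of a linear differential equation of order $N$. Their Wronskian at $0$ is nonzero, which proves (10).

Take $G_a$ to be the Taylor polynomial of $P_a[x+te_v]$ of degree less than $k$, with $z=z_v(x)$ and $\kappa=\dot z_v$. By (9), replacing $z+\kappa t$ by $z_v(x+te_v)$ changes the left side of (10) by $O(\eta)\max_a|G_a|_N$, which is absorbed by the right side. Step 1 now gives
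$$|P_a[x]|\le d^{o(1)}\big(|P[x+te_v]|_N+d^{C_0-k/8}\big).$$

Let $F(g)=P[x^\circ+d^{-K}g]$ have Hermite components $F_i$. By Cauchy–Schwarz, for $b\le N$,
$$\mathbb E\|\nabla^bF\|_F^2\le\sum_ii^b\|F_i\|_{L^2}^2\le\|F\|_{L^2}\Big(\sum_ii^{2b}\|F_i\|_{L^2}^2\Big)^{1/2}\le d^{C}\|P\|_\circ.$$
The last step uses the polynomial bounds on the derivatives of $F$ up to order $2N$. Consequently, for every fixed $k$,
$$\|P_a\|_\circ\le d^{C(k)}\|P\|_\circ^{1/2}+d^{C_0+1-k/8}.\tag{11}$$

*Step 3: induction on $l$ and the degree.* The claim is trivial in degree $0$. For $l=0$ it follows from the Hermite expansion of a polynomial.

In general, write $P=P'+P''$, where $P''$ collects the monomials that involve layer $l$. If $\|P''\|$ is below a sufficiently small fixed power of $d$, the claim follows from the claim for $P'$. Otherwise, as there are only polynomially many monomials, some $v$ in layer $l$ and some $a\ge1$ satisfy $\|P_a\|\ge d^{-C}$. This $P_a$ has smaller degree, so $\|P_a\|_\circ\ge d^{-A}$ with $A$ independent of $k$. Taking $k\ge8(A+C_0+2)$ in (11) proves the claim. ∎

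## B Proofs

### Proof of Proposition 3.1

By (iii) and Lemma A.1(c), evaluation identifies $T$ with $V$ and distorts norms and $\mathcal B$-coordinates by at most $M$. By (iii), it also identifies the relations on the design with the polynomial identities among products.

We use two standard perturbation bounds [23]. If the nonzero singular values of a matrix are at least $1/M$, its thresholded kernel and range are locally $O(M)$-Lipschitz. If a matrix has an eigenbasis of condition number at most $M$, the eigenvector of a simple, $1/M$-separated eigenvalue is locally $M^{O(1)}$-Lipschitz.

Each matrix formed by the algorithm is an $M$-Lipschitz function of the projectors and vectors computed before it, and there are $O(L)$ successive stages. It therefore suffices to identify the exact output of each stage and check these gaps. For a kernel, the gap means that a vector with residual $\epsilon$ is within $M\epsilon$ of a solution.

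*Step 2.* Suppose that $V_l$ corresponds to $T_l$. Let $Q$ be supported on $V_l$ with diagonal of norm at most $\epsilon$. By (iii), the corresponding polynomial in $T_l\cdot T_l$ has norm at most $R\epsilon$. Subtracting its representation from Lemma A.1(d) changes $Q$ by at most $M\epsilon$ and gives an exact relation. This is the gap for $\operatorname{Rel}(V_l)$.

Lemma A.2 and (iii) then show that $\mathfrak g_l$ corresponds to $\mathfrak d_l$, with the required gap. The basis (4) has condition number at most $M$, because the coefficients of $D=\sum\zeta_i\partial_i$ can be read from $D(\delta_1^{l+1}X_i^l)=\delta_1^{l+1}\zeta_i$.

The spaces $V_{l+1}$ and $Y_l$ are computed from $\sum D_a^\top D_a$ and $\sum D_aD_a^\top$, over an orthonormal basis of $\mathfrak g_l$. Both sums depend linearly on the projector onto $\mathfrak g_l$. By (7), the polynomials $\partial_ig$ control all coordinates of $g$ outside $T_{l+1}$. So the common kernel is $T_{l+1}$, with a gap.

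Also by (7), $Y_l$ corresponds to $U_{l+1}H_l+U_l$, where $U_0=0$. Each element of $\mathcal B$ in this space is a combination of images of basis elements with coefficients at most $M$. This is the gap for $Y_l$.

*Step 3.* Write $D=\sum_i(\alpha_i+\beta_iX_i)\partial_i$. The variables $\alpha_i$, $\beta_i$ and $\beta_i-\beta_k$ for $k\neq i$ are centered Gaussians with standard deviations in $[1/M,M]$. After enlarging $M$, with probability at least $1-1/R$ their absolute values lie in $[1/M,M]$ in all layers, and the Gaussian matrices have norm at most $M$. We have
$$[D,\partial_i]=-\beta_i\partial_i,\qquad[D,(\alpha_i+\beta_iX_i)\partial_i]=0.$$
These vectors form an eigenbasis of condition number at most $M$, and the nonzero eigenvalues are simple and separated. So $E_i=\lambda\partial_i$ after relabelling.

The spaces $Y_{l-1}$ and $V_l$ are spanned by subsets of $\mathcal B$, and their intersection is $U_l$. By (7), the conditions $E_kg_i=0$ remove the coordinate of each $\delta_k$ with $k\ne i$. Thus $g_i=\tau\delta_i$, again with a gap. For unit $E_i$ and $g_i$ we have $|\lambda|,|\tau|\in[1/M,M]$. Now
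$$E_ig_i=-2\tau\lambda\gamma_iX_i,\qquad E_i^2g_i=-2\tau\lambda^2\gamma_i.$$
The left side of (5) is $4\tau^2\lambda^2\gamma_i^2$ and the right side is $4\tau^2\lambda^4\gamma_i^2$. The rescaling therefore sets $\lambda=\pm1$, stably. With exact data, $c_i^l$ is a multiple of $(\gamma_i^l)_{\mathcal D}$, and $t_i^l=\lambda h_i^l$ wherever $c_i^l\ne0$. We absorb the sign $\lambda$ into the neuron.

*Step 4.* Fix a design point. Let $c,h$ be the exact entries and $\hat c,\hat t$ the computed ones. The numerator of $\hat t$ is within $M\epsilon$ of $ch$, and $|\hat c-c|\le M\epsilon$. Hence $|\hat c|\,|\hat t-h|\le M\epsilon$, and clipping preserves this bound.

Both $\chi(t)=(1-t^2)^2$ and $\chi(t)=(1-t^2)^2\operatorname{artanh}t$ are Lipschitz on $[-1,1]$. So $|\hat c\chi(\hat t)-c\chi(h)|\le M\epsilon$ for both. By induction on $l$, the computed system is within $M\epsilon$ of the exact one. The true weights solve the exact system, whose least singular value is at least $1/M$ by (iii).

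*Step 5.* Since $\gamma_i^l\in U_{l+1}$, the exact systems are solvable. They are well conditioned by (iii) and Lemma A.1(c). Each $\tilde\delta_i^l$ is $\delta_i^l$ times a factor of absolute value in $[1/M,M]$. Finally, the features at $x$ are $M(1+\|x\|_2)^2$-Lipschitz in the computed coefficients. ∎

### Proof of Theorem 4.1

(a) The differences $\xi_i-\xi_1$ almost surely span $\mathbb R^p$, so the range of $S$ is $V$.

Each space in (iii) has dimension at most $p^2$. By Lemma A.3, its nonzero elements are nonzero analytic functions, which vanish only on null sets. Each new design point therefore almost surely lowers the dimension of the subspace vanishing at all earlier points, until this subspace is zero. So $(\theta,\mathcal D)$ is almost surely $R$-regular for all large $R$.

Proposition 3.1 with $\epsilon=0$ gives the hidden weights and $\hat\psi=\psi$. Each $f_i$ lies in the span of $\psi$ and $\Psi$ has full column rank, so $f_i=\hat\psi^\top\Psi^+y_i$. All linear systems have size $\operatorname{poly}(m)$.

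(b) By (a), $\hat{\mathcal P}$ is the Gaussian law with the sample mean and covariance of $f_1,\dots,f_n$ in their common $p$-dimensional space. Choose coordinates in which $\mathcal P_*=\mathcal N(0,I_p)$, and write $\hat{\mathcal P}=\mathcal N(a,A)$. Then
$$\mathrm{TV}(\hat{\mathcal P},\mathcal P_*)\le C(\|a\|_2+\|A-I\|_F).$$
This follows from Pinsker's inequality if $\|A-I\|_F\le1/2$, and it is trivial otherwise. The two terms have expectations $O(\sqrt{p/n})$ and $O(p/\sqrt n)$.

(c) Given $\theta$, the map $\xi\mapsto f$ can be inverted from $p$ suitable evaluations. An estimator of $\mathcal P_*$ therefore gives an estimator of an arbitrary Gaussian on $\mathbb R^p$ from $n$ samples, with no larger error. The minimax total variation risk of that problem has order $\min\{1,p/\sqrt n\}$, by [24] applied to the complete graph. ∎

### Proof of Theorem 4.2

Here "poly" means polynomial in $s$ and $\log(1/\varepsilon)$. We use three classical facts.

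- Linearly independent analytic functions $F_1,\dots,F_N$ have a nonzero generalized Wronskian $\det(\partial^{\alpha_a}F_b)$ with all $|\alpha_a|<N$ [25].
- A nonzero polynomial $G$ of degree at most $k$ on a cube in $\mathbb R^N$ satisfies $|G|\le t\sup|G|$ on at most a fraction $4Nt^{1/k}$ of the cube [26].
- The Taylor coefficients of $G$ at any point of a unit cube are at most $2^{\operatorname{poly}(N,k)}$ times its supremum on that cube, by Markov's inequality for polynomials.

We show that $(\theta,\mathcal D)$ is $2^{\rm poly}$-regular with probability at least $1-\varepsilon/3$. Condition (i) is immediate, and (ii) follows from the bound on the density of $\theta$.

For (iii), fix one of the spaces. Among its natural generators, choose a maximal family $F=(F_1,\dots,F_N)$ that is independent over the field of rational functions of the weights $W$. Then $N\le p^2$, and $F$ is a basis of the space for almost every $W$. It suffices to bound the least singular value of $(F[x_j])_{j\le N}$ from below. Put $\upsilon=\varepsilon/(100p^3)$.

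*Step 1: a large derivative.* By Lemma A.3, some generalized Wronskian of $F[\cdot]$ is nonzero for some $\theta$. By the chain rule, it equals $G(W,h^0(x),\dots,h^L(x))$, where $G$ is a nonzero polynomial with integer coefficients and polynomial degree.

For fixed $(W,x)$, the map from the hidden biases to $(h^1,\dots,h^L)$ is injective and triangular. Its Jacobian is $\prod(1-(h_i^l)^2)\ge2^{-\rm poly}$. So the argument of $G$ has a density bounded by $2^{\rm poly}$ on a cube of side $2s$. The last two facts give $|G|\ge2^{-\rm poly}$ with probability at least $1-\upsilon^2$ over $(\theta,x)$. Call such points $x$ *good*.

Outside a set of $\theta$ of probability $\upsilon$, the good points have probability at least $1-\upsilon$. All derivatives of $F[\cdot]$ of order at most $N$ are bounded by $2^{\rm poly}$. Hence, at a good point and for every unit vector $a$, some derivative of $a^\top F[\cdot]$ of order less than $N$ is at least $2^{-\rm poly}$ in absolute value.

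*Step 2: small values are rare.* Fix such a $\theta$ and a unit vector $a$. Divide $[-s,s]^d$ into cubes of side $r\le1$. On a cube that contains a good point, consider the Taylor polynomial of $a^\top F[\cdot]$ of degree less than $N$ at that point. Its supremum is at least $r^{N-1}/\Lambda$, and the remainder is at most $\Lambda r^N$. Here $\Lambda=2^{\rm poly}$ does not depend on $r$.

Therefore $|a^\top F[x]|\le\Lambda r^N$ on at most a fraction $4d(2\Lambda^2r)^{1/N}$ of this cube. Choose $r=2^{-\rm poly}$ so that this fraction is at most $\upsilon2^{-s}(2s)^{-d}$. With $t=\Lambda r^N$, we obtain
$$\mathbb P_x\big(|a^\top F[x]|\le t\big)\le2\upsilon.$$

*Step 3: conclusion.* For each row of $(F[x_j])_{j\le N}$, apply Step 2 to a unit normal of the other rows. With probability at least $1-2N\upsilon$, every row is at distance at least $t$ from the span of the others. The least singular value is then at least $t/\sqrt N$. A union bound over the at most $p$ spaces proves regularity.

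The same distance argument, conditional on $\xi_1$, applies to $\xi_2-\xi_1,\dots,\xi_{p+1}-\xi_1$. With probability at least $1-\varepsilon/3$, the $p$th eigenvalue of $S$ is thus at least $2^{-\rm poly}/n$, and all $\|\xi_i\|_2\le n2^{\rm poly}$. Polynomially many bits then give $V$ to the accuracy needed in Proposition 3.1, which we apply with $R\ge3/\varepsilon$.

The singular subspaces, separated eigenvectors and elementary functions in the algorithm can be computed to $B$ bits in polynomial time. Rounding errors enter as further perturbations at each stage. Finally, the mean and covariance functions in Step 6 are stable because $\|\Psi^+\|_{\rm op}\le2^{\rm poly}$. ∎

### Proof of Theorem 4.3

Fix $x^\circ$. We show that, outside an event of probability $o(1)$ over the weights, condition (a) of Lemma A.4 implies condition (b). All $\|W^l\|_{\rm op}$ are $O(1)$ except with exponentially small probability.

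Let $J_l$ be the Jacobian of $h^l$ at $x^\circ$, so that $J_0=I$ and $\|J_l\|_{\rm op}=O(1)$. Given the lower layers,
$$\mathbb E\|W^lJ_{l-1}\|_F^2\ge K^{-3}\|J_{l-1}\|_F^2,$$
and $\|W^lJ_{l-1}\|_F$ is $O(d^{-1/2})$-Lipschitz in $\Gamma^l$. Gaussian concentration and (a) give $\|J_l\|_F^2\ge d^{1-o(1)}$ for every $l\le L$.

For a neuron $v$ in layer $l$, let $\bar w_v$ and $\Gamma_v$ be its rows of $\bar W^l$ and $\Gamma^l$, viewed as columns. Put $e_v=J_{l-1}^\top\Gamma_v/\sqrt d$. Then
$$e_v^\top\nabla z_v=\bar w_v^\top J_{l-1}e_v+\rho_l\|e_v\|_2^2.$$
The first term is conditionally Gaussian with mean zero and variance $O(1/d)$. By concentration, $d^{-o(1)}\le\|e_v\|_2^2\le O(1)$. For any other $w$ in layers $\le l$, the gradient $\nabla z_w$ is independent of $\Gamma_v$. So $e_v^\top\nabla z_w$ is also conditionally Gaussian with mean zero and variance $O(1/d)$. A union bound proves (b).

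By Fubini's theorem, with probability $1-o(1)$ over the weights, the set of $x^\circ$ where (a) holds and (b) fails has probability $o(1)$. If the network is unsaturated, (a) holds with probability at least $1/2-o(1)$. Lemma A.4 then gives
$$\mathbb E_xP[x]^2\ge d^{-C}\|P\|^2\qquad\text{whenever }\deg P\le4L+2.$$
All spaces in (iii) consist of such polynomials.

There are polynomially many monomials of this degree, and their fourth moments are polynomially bounded. For large $C_1$, Chebyshev's inequality shows that their empirical Gram matrix is close enough to its expectation to give (iii) with $R=d^C$. Condition (i) holds with high probability. So does (ii), because each weight is smaller than $d^{-3}$ in absolute value with probability $O(d^{-5/2})$.

The covariance of $y_i$ is $\sigma^2I$ plus a matrix with range $V$, whose nonzero eigenvalues lie in $[d^{-C},d^C]$. By Chebyshev's inequality, $\bar y$ and $S$ have errors at most $d^C/\sqrt n$ with probability $1-o(1)$. The same then holds for the projector onto $V_0$. Since $L$ is fixed, $M=d^{O(1)}$ in Proposition 3.1. Step 6 loses another polynomial factor, and $\Omega$ remains positive definite. Taking $C_2$ large completes the proof. ∎

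### Proof of Theorem 4.4

We use the classical fact that pseudorandom functions cannot be learned. One-way functions yield a pseudorandom family $F:\{\pm1\}^d\to\{\pm1\}$ with circuits of polynomial size [27, 28]. Write these as layered circuits of NAND and copy gates, with a common architecture and at least two gates per layer. Let the last layer consist of two copies of the output.

Let $x$ be uniform on $([-2,-1]\cup[1,2])^d$, and write $F(x)$ for $F(\operatorname{sign}x)$. Use $\tanh(dx_i)$ in the first layer, $\tanh(d(1-h-h'))$ for a NAND gate, and $\tanh(dh)$ for a copy. Give the output the weights $(1/2,1/2)$, and set all other parameters to zero. Then add independent uniform noise on $[-1/p,1/p]$ to every parameter. The assumptions of Theorem 4.2 hold with $s=p^2$.

For large $d$, induction on the layers shows that every hidden pre-activation has the correct sign and absolute value at least $d/2$. So $1-(h_i^l)^2\le4e^{-d}$. By backpropagation, every coordinate of $\phi$ that belongs to a hidden layer is $O(e^{-d})$. The remaining three coordinates are $(F(x),F(x),1)+O(e^{-d})$.

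Let $(a_1,a_2,b)$ be the perturbed output parameters, and let $\xi^{(1)},\xi^{(2)},\xi^{(3)}$ be the corresponding coordinates of $\xi$. Then a teacher satisfies
$$f(x)=\big(a_1+a_2+\xi^{(1)}+\xi^{(2)}\big)F(x)+b+\xi^{(3)}+O\big(pe^{-d}(1+\|\xi\|_2)\big).\tag{12}$$

A simulator with oracle access to $F$ can draw $(a_1,a_2,b)$ and the design itself. In case (a), it answers with draws from $\mathcal N((a_1+a_2)F(x_j)+b,\,3)$. Each is within total variation $O(pe^{-d})$ of a true draw. In case (b), it uses (12) without the remainder and adds the noise. The total variation error is then at most $\operatorname{poly}(d)e^{-d}/\sigma$. Choose $c$ so that $p^c\le d$. Then $\sigma\ge2^{-d}$, and both simulations have exponentially small error.

Since $f_\theta=F+o(1)$ uniformly, a successful $\hat f$ has the sign of $F$ with probability at least $2/3$ on a fresh input. Testing it on $d$ fresh inputs distinguishes $F$ from a truly random function with constant advantage. This contradicts pseudorandomness. ∎
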